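\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\hw}{\hat{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dstat}{\delta_{\mathrm{stat}}}

\title{\bf Linear Convergence of SDCA in Statistical Estimation:\\ A Proof without Epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qu and Xu showed that, under restricted strong convexity, dual-free stochastic dual coordinate ascent (SDCA) converges linearly up to statistical precision. Their proof cuts the run into epochs and controls a shrinking sequence of tolerances by induction. We give a short, self-contained proof that replaces this construction by one inequality valid at every feasible point. The step size, curvature condition and rate are those of the original theorem, and the universal constants are smaller. The same argument covers non-convex regularizers. It also bounds the error after the tolerance has been reached.
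\end{abstract}

\section{Introduction}

Many estimators in high-dimensional statistics, among them Lasso and group Lasso, solve a problem of the form
\begin{equation}\label{eq:convex}
\min_{g(w)\le\rho}\ F(w):=f(w)+\lambda g(w),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w),
\end{equation}
where the losses $f_i$ are smooth and convex and $g$ is a norm on $\mathbb{R}^p$. When $p>n$, the objective is typically not strongly convex. \citet{QX} rewrite it as $\frac1N\sum_{i=1}^N\phi_i+\tl\tg$, with $\tg$ strongly convex and one $\phi_i$ concave, and apply Algorithm~\ref{alg}. Their main theorem says that, under restricted strong convexity (RSC), a natural potential decays geometrically until the gap
$$G(w):=F(w)-F(\hw)$$
to a minimizer $\hw$ reaches a statistical tolerance. This paper gives a simpler proof of that theorem.

\begin{algorithm}[t]
\caption{Generalized dual-free SDCA \citep{QX}}\label{alg}
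\begin{algorithmic}
\STATE {\bfseries Input:} step size $\eta>0$, vectors $a_1^0,\dots,a_N^0$, and smoothness constants $\tilde L_i$ of the $\phi_i$, with mean $\tilde L$.
\STATE Set $q_i=\frac{\tilde L_i+\tilde L}{2N\tilde L}$, $\ \eta_i=\frac{\eta}{Nq_i}$, $\ v^0=\frac{1}{\tl N}\sum_i a_i^0$.
\FOR{$t=0,1,2,\dots$}
\STATE $w^t=\arg\max_{w\in\Omega}\ \langle w,v^t\rangle-\tg(w)$, where $\Omega$ is the feasible set;
\STATE draw $i$ with probability $q_i$ and put $m_i=\nabla\phi_i(w^t)+a_i^t$;
\STATE $a_i^{t+1}=a_i^t-\eta_i\tl N m_i$, and $a_j^{t+1}=a_j^t$ for $j\ne i$;
\STATE $v^{t+1}=v^t-\eta_i m_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The difficulty is that RSC falls short of strong convexity by a term $\tau g^2(u)$, where $u=w-\hw$. The standard cone inequality gives $g(u)\le b+2G(w)/\lambda$ for a harmless quantity $b$. Squaring it leaves an error that is \emph{quadratic} in the gap. The original proof controls this error with a bound on the gap known in advance, runs the algorithm until the bound improves, and repeats.

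We avoid the repetition by not squaring. Both points are feasible, so $g(u)\le2\rho$, and therefore
$$g^2(u)-b^2\ \le\ 2g(u)\big(g(u)-b\big)\ \le\ \frac{8\rho}{\lambda}\,G(w).$$
This error is \emph{linear} in the gap. The theorem already assumes $\lambda\ge c\tau\rho$, so the error costs only a fraction of the progress made in the current step.

We make two contributions. 1.~We prove the convex and the non-convex theorems of \citet{QX} by analyzing a single step, with no epochs and no recursion of tolerances. 2.~The resulting one-step inequality holds in every state of the algorithm, so it also controls the iterates after the tolerance is reached.

\textbf{Related work.}\,\, The cone inequality for decomposable regularizers is from \citet{NRWY}. \citet{ANW} extend it to approximate minimizers and introduce the epoch argument for the batch composite gradient method. \citet{LW} treat non-convex penalties. They also use the radius to replace a squared $\ell_1$ norm by a linear term, as does Lemma~7 of \citet{QX}. There the device serves to obtain a cone inequality; here it is applied to the cone inequality itself. \citet{QLXa,QLXb} prove companion results for SVRG and SAGA. \citet{TGBD} analyze restarted Katyusha without a side constraint, again with a quadratic error term and an induction. We know of no earlier proof of the SDCA theorem besides the original one.

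Our calculation for one step condenses that of \citet{SS}, who also introduced the added concave component. The potential $B_t$ and the identity \eqref{eq:inner} for general regularizers are due to \citet{QX}. Bounding gradient differences by the Bregman divergence taken at the current iterate, rather than at the optimum, is familiar from the analysis of SAGA \citep{DBL}.

\section{Problem setup}

Throughout, $\lambda,\rho>0$, each $f_i:\mathbb{R}^p\to\mathbb{R}$ is convex and $L_i$-smooth, and $\bar L=\frac1n\sum_iL_i$. The convex problem is \eqref{eq:convex}. The non-convex problem is
\begin{equation}\label{eq:nonconvex}
\min_{d_\lambda(w)\le\rho}\ F(w):=f(w)+d_{\lambda,\mu}(w).
\end{equation}
In both cases the feasible set $\Omega$ is convex and compact.

\subsection{Restricted strong convexity}

For a differentiable function $h$, write $\Delta h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. The loss satisfies RSC with parameters $(\kappa,\tau)$, where $\tau\ge0$, with respect to a norm $g$ if
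$$\Delta f(x,y)\ge\frac\kappa2\|x-y\|_2^2-\tau g^2(x-y)\qquad\text{for all }x,y\in\Omega .$$

\subsection{Assumption on convex regularizer $g(w)$}

The norm $g$ is \emph{decomposable} with respect to subspaces $\cA\subseteq\cB$ if $g(x+y)=g(x)+g(y)$ whenever $x\in\cA$ and $y\in\cB^\perp$. A subspace in a subscript denotes orthogonal projection. The compatibility constant $\Psi=\Psi(\cB)$ is the least nonnegative number such that $g(x)\le\Psi\|x\|_2$ on $\cB$. The dual norm of $g$ is $g^*$.

\subsection{Assumption on non-convex regularizer $d_{\lambda,\mu}(w)$}\label{sec:penalty}

As in \citet{LW} and \citet{QX}, we take $d_{\lambda,\mu}(w)=\sum_j\bar d(w_j)$, where
\begin{enumerate}
\item $\bar d$ is even and $\bar d(0)=0$;
\item on $(0,\infty)$, $\bar d(r)$ is nondecreasing and $\bar d(r)/r$ is nonincreasing;
\item $\bar d$ is differentiable away from $0$, and $\bar d'(r)\to\lambda L_d>0$ as $r\downarrow0$;
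\item $\bar d(r)+\frac\mu2r^2$ is convex, where $\mu\ge0$.
\end{enumerate}
The constraint uses the convex function $d_\lambda(w)=\big(d_{\lambda,\mu}(w)+\frac\mu2\|w\|_2^2\big)/\lambda$, which is assumed to satisfy $d_\lambda(w)\ge\|w\|_1$.

\subsection{Applying SDCA}

Fix $\tl>0$, let $N=n+1$, and put $\mu=0$ in the convex case. Algorithm~\ref{alg} is run with
$$\phi_i=\frac Nn f_i\quad(i\le n),\qquad \phi_N=-\frac{N(\tl+\mu)}2\|\cdot\|_2^2,\qquad \tg=\frac12\|\cdot\|_2^2+\frac\lambda\tl\, g,$$
where $d_\lambda$ replaces $g$ in the non-convex case. The smoothness constants are $\tilde L_i=\frac NnL_i$ for $i\le n$ and $\tilde L_N=N(\tl+\mu)$. Thus
$$\phi:=\frac1N\sum_{i=1}^N\phi_i=f-\frac{\tl+\mu}2\|\cdot\|_2^2,\qquad F=\phi+\tl\tg,\qquad \tilde L=\bar L+\tl+\mu .$$

\section{Theoretical Result}

\subsection{Convex $F(w)$}

The statement uses the following quantities.
\begin{itemize}
\item $w^*$ is the true parameter, and $\hw$ is any minimizer of $F$ on $\Omega$.
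\item $\tg^*(v)=\max_{w\in\Omega}\langle w,v\rangle-\tg(w)$ and $\hat a_j=-\nabla\phi_j(\hw)$.
\item The potential is $C_t=\frac{\eta}{N^2}A_t+\frac\tl2B_t$, where
$$A_t=\sum_{j=1}^N\frac1{q_j}\|a_j^t-\hat a_j\|_2^2,\qquad B_t=2\big(\tg^*(v^t)-\langle\hw,v^t\rangle+\tg(\hw)\big).$$
\item $\tk=\kappa-64\tau\Psi^2$ and $\dstat=\Psi\|\hw-w^*\|_2+g(w^*_{\cA^\perp})$.
\item $\E_t$ is expectation given the first $t$ draws, and $T_\delta=\inf\{t:G(w^t)\le\delta\}$.
\end{itemize}
\citet{QX} write $B_t=2\big(\tg^*(v^t)-\langle\nabla\tg^*(\hat v),v^t-\hat v\rangle-\tg^*(\hat v)\big)$, where $\tg(\hw)+\tg^*(\hat v)=\langle\hw,\hat v\rangle$. Since $\nabla\tg^*(\hat v)=\hw$, their potential is the same as the one above.

\begin{theorem}\label{thm:convex}
In Problem~\eqref{eq:convex}, let $f$ satisfy RSC with parameters $(\kappa,\tau)$, let $g$ be decomposable with respect to $(\cA,\cB)$, and let $w^*\in\Omega$. Suppose that
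$$0<\tl\le\tk,\qquad \lambda\ge\max\{2g^*(\nabla f(w^*)),\ 40\tau\rho\},$$
and
\begin{equation}\label{eq:step}
\eta\le\min\Big\{\frac1{16(\tl+\bar L)},\ \frac1{4\tl(n+1)}\Big\}.
\end{equation}
Put $\delta=640\,\tau\dstat^2$. Then, at every step of Algorithm~\ref{alg},
\begin{equation}\label{eq:drift}
\E_t(C_{t+1})\le(1-\eta\tl)\,C_t-\frac{\eta\tl}4\big(G(w^t)-\delta\big).
\end{equation}
In particular, the potential contracts in expectation by the factor $1-\eta\tl$ until $F(w^t)-F(\hw)\le\delta$, and
\begin{enumerate}
\item[(a)] $\E\big(C_t\mathbf 1\{t\le T_\delta\}\big)\le(1-\eta\tl)^tC_0$ for all $t$;
\item[(b)] $\E(C_t)\le(1-\eta\tl)^tC_0$ whenever $\E\,G(w^k)\ge\delta$ for all $k<t$;
\item[(c)] $\E(C_t)\le(1-\eta\tl)^tC_0+\delta/4$ for all $t$.
\end{enumerate}
\end{theorem}

Three remarks relate this statement to Theorem~1 of \citet{QX}.
\begin{enumerate}
\item Their conclusion is that $\E(C_t)\le(1-\eta\tl)^tC_0$ ``until'' the gap is at most $\delta$. The gap is random, so this word needs an interpretation. Their proof ends with contraction at each step taken while the gap exceeds $\delta$, which is contained in \eqref{eq:drift}. Part (a) is the version for the gap along each run. Part (b) is the version for the expected gap, and it applies in particular when $t\le T_\delta$ almost surely.

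\item Their statement has unspecified universal constants in place of $40$ and $640$; their proof uses $384$ and $1536$. They also assume that $\hw$ is interior to $\Omega$ and, in the proof, that $n>4$. Neither assumption is needed here. An epoch argument moreover needs the gap to stay below each threshold once it has crossed it, which is not automatic for SDCA. That question does not arise for \eqref{eq:drift}.

\item Part (c) is not in the original theorem. Since $B_t\ge\|w^t-\hw\|_2^2$ (see Lemma~\ref{lem:conjugate}), it gives
$$\E\|w^t-\hw\|_2^2\le\frac2\tl(1-\eta\tl)^tC_0+\frac{\delta}{2\tl}\qquad\text{for all }t.$$
Also, summing (a) over $t$ shows that $w^t\to\hw$ almost surely on $\{T_\delta=\infty\}$. Hence a positive tolerance $\delta$ is reached with probability one.
\end{enumerate}

\subsection{Non-convex $F(w)$}

Now $\hw$ is a global minimizer of \eqref{eq:nonconvex}, and $C_t$ is defined as before. The next statement corresponds to Theorem~2 of \citet{QX}, where $\tau=\theta\frac{\log p}{n}$. We list the feasibility of $w^*$ explicitly; they assume it in their Lemma~7.

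\begin{theorem}\label{thm:nonconvex}
In Problem~\eqref{eq:nonconvex}, let $f$ satisfy RSC with parameters $(\kappa,\tau)$ with respect to $\|\cdot\|_1$, and let the penalty be as in Section~\ref{sec:penalty}. Let $w^*\in\Omega$ have at most $s$ nonzero entries, where $s\ge1$, and put $\tk=\kappa-\mu-64\tau s$. Suppose that \eqref{eq:step} holds and that
$$0<\tl\le\tk-\mu,\qquad \lambda L_d\ge\max\{4\|\nabla f(w^*)\|_\infty,\ 88\tau\rho\}.$$
Put $\delta=1408\,\tau s\|\hw-w^*\|_2^2$. Then, at every step,
$$\E_t(C_{t+1})\le(1-\eta\tl)\,C_t-\frac{\eta\tl}8\big(G(w^t)-\delta\big),$$
and conclusions (a)--(c) of Theorem~\ref{thm:convex} hold.
\end{theorem}

\section{Conclusion and future work}

The condition $\lambda\ge c\tau\rho$ turns RSC into quadratic growth on the whole feasible set, up to one fixed additive tolerance. After that, SDCA can be analyzed as in the strongly convex case. Lemma~\ref{lem:main}, which makes this reduction, does not involve the algorithm. It would be natural to try it in other analyses that rely on epochs of shrinking tolerance.

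\appendix

\section{Proofs}

We use two textbook facts about smooth and strongly convex functions, and include their proofs.

\begin{lemma}\label{lem:smooth}
If $h$ is $L$-smooth on $\mathbb{R}^p$ and either convex or concave, then $\|\nabla h(x)-\nabla h(y)\|_2^2\le2L\,|\Delta h(x,y)|$.
\end{lemma}
\begin{proof}
We may take $h$ convex. The function $\Delta h(\cdot,y)$ is then nonnegative and $L$-smooth. A gradient step of size $1/L$ from $x$ lowers it by at least $\|\nabla h(x)-\nabla h(y)\|_2^2/(2L)$.
\end{proof}

\begin{lemma}\label{lem:conjugate}
We have $B_t\ge\|w^t-\hw\|_2^2$, and $\tg^*(v^t+e)\le\tg^*(v^t)+\langle w^t,e\rangle+\frac12\|e\|_2^2$ for all $e\in\mathbb{R}^p$.
\end{lemma}
\begin{proof}
The point $w^t$ maximizes a $1$-strongly concave function on $\Omega$, so
$$\langle z,v^t\rangle-\tg(z)\le\tg^*(v^t)-\tfrac12\|z-w^t\|_2^2\qquad(z\in\Omega).$$
For the first claim take $z=\hw$. For the second, add $\langle z,e\rangle$ to both sides and maximize over $z$.
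\end{proof}

\subsection{Proof of results for convex $F(w)$}

The following lemma replaces the epoch argument.

\begin{lemma}\label{lem:main}
Let $g$ be decomposable with respect to $(\cA,\cB)$, let $w^*\in\Omega$, and let $\lambda\ge2g^*(\nabla f(w^*))$. Then every $w\in\Omega$ satisfies
$$g^2(w-\hw)\le32\Psi^2\|w-\hw\|_2^2+128\,\dstat^2+\frac{8\rho}\lambda\,G(w).$$
\end{lemma}
\begin{proof}
Put $z=w-w^*$, so that $w=(w^*_\cA+z_{\cB^\perp})+w^*_{\cA^\perp}+z_\cB$. Decomposability and the triangle inequality give
\begin{align*}
g(w)&\ge g(w^*_\cA)+g(z_{\cB^\perp})-g(w^*_{\cA^\perp})-g(z_\cB)\\
&\ge g(w^*)+g(z)-2g(w^*_{\cA^\perp})-2\Psi\|z\|_2 .
\end{align*}
Convexity gives $f(w)\ge f(w^*)-\frac\lambda2g(z)$. Since $G(w)\ge F(w)-F(w^*)$, we obtain the cone inequality
\begin{equation}\label{eq:cone}
g(w-w^*)\le4\Psi\|w-w^*\|_2+4g(w^*_{\cA^\perp})+\frac2\lambda G(w).
\end{equation}
Let $u=w-\hw$ and $b=4\Psi\|u\|_2+8\dstat$. Add \eqref{eq:cone} at $w$ to \eqref{eq:cone} at $\hw$. By the triangle inequality and $G(\hw)=0$, the result is $g(u)-b\le2G(w)/\lambda$. Since $g(u)\le2\rho$,
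$$g^2(u)-b^2\le2g(u)\big(g(u)-b\big)\le\frac{8\rho}\lambda G(w).$$
Finally, $b^2\le32\Psi^2\|u\|_2^2+128\,\dstat^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Condition on the first $t$ draws and write
$$w=w^t,\quad u=w-\hw,\quad G=G(w),\quad D=\Delta f(\hw,w),\quad R=\frac{\tl+\mu}2\|u\|_2^2 .$$
Here $\mu=0$. We keep it in Steps~1 and~2 so that they serve for Theorem~\ref{thm:nonconvex} as well. Since $\eta_i=2\eta\tilde L/(\tilde L_i+\tilde L)$, we have
$$\eta_i\tilde L_i\le2\eta\tilde L,\qquad \beta_i:=\eta_i\tl N\le2\eta\tl N\le\tfrac12 .$$

\textbf{Step 1: one update.} Split $m_i=x_i+y_i$, where $x_i=a_i^t-\hat a_i$ and $y_i=\nabla\phi_i(w)-\nabla\phi_i(\hw)$. If $i$ is drawn, then $x_i$ becomes $x_i-\beta_im_i$. Expanding the square for $A$, and using Lemma~\ref{lem:conjugate} for $B$, gives
\begin{align*}
\frac\eta{N^2}(A_{t+1}-A_t)&=\tl\eta_i^2\big(\|y_i\|_2^2-\|x_i\|_2^2-(1-\beta_i)\|m_i\|_2^2\big),\\
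\frac\tl2(B_{t+1}-B_t)&\le\tl\big(\tfrac12\eta_i^2\|m_i\|_2^2-\eta_i\langle u,m_i\rangle\big).
\end{align*}
Because $\beta_i\le\frac12$, the terms in $\|m_i\|_2^2$ can be dropped from the sum:
\begin{equation}\label{eq:path}
C_{t+1}-C_t\le\tl\big(\eta_i^2\|y_i\|_2^2-\eta_i^2\|x_i\|_2^2-\eta_i\langle u,m_i\rangle\big).
\end{equation}

\textbf{Step 2: averaging.} We average the three terms of \eqref{eq:path}, using $q_i\eta_i=\eta/N$. For the first, Lemma~\ref{lem:smooth} gives
$$\E_t\big(\eta_i^2\|y_i\|_2^2\big)\le\frac\eta N\sum_{j=1}^N2\eta_j\tilde L_j\,|\Delta\phi_j(\hw,w)|\le4\eta^2\tilde L\,(D+R).$$
The second is $\E_t\big(\eta_i^2\|x_i\|_2^2\big)=\frac{\eta^2}{N^2}A_t$. For the third, the updates preserve the relation $\tl v^t=\frac1N\sum_ja_j^t$, so
\begin{equation}\label{eq:inner}
\E_t\big(\eta_i\langle u,m_i\rangle\big)=\eta\,\langle u,\nabla\phi(w)+\tl v^t\rangle=\eta\Big(G+D-R+\frac\tl2B_t\Big).
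\end{equation}
The last equality combines two identities, which restate $\Delta\phi(\hw,w)=D-R$ and the definition of $B_t$:
$$\langle u,\nabla\phi(w)\rangle=\phi(w)-\phi(\hw)+D-R,\qquad \langle u,v^t\rangle=\tg(w)-\tg(\hw)+\tfrac12B_t .$$
Hence, for any $\gamma\ge4\eta\tilde L$,
\begin{equation}\label{eq:one}
\E_t(C_{t+1})\le(1-\eta\tl)C_t-\eta\tl\,\big[\,G+(1-\gamma)D-(1+\gamma)R\,\big].
\end{equation}

\textbf{Step 3: curvature.} By \eqref{eq:step} we may take $\gamma=\frac14$. First-order optimality of $\hw$ on $\Omega$ reads $\langle\nabla f(\hw),u\rangle+\lambda g(w)-\lambda g(\hw)\ge0$, that is, $G\ge\Delta f(w,\hw)$. So RSC bounds both $G$ and $D$ from below. Apply Lemma~\ref{lem:main}, noting that $8\tau\rho/\lambda\le\frac15$, $\,128\tau\dstat^2=\frac\delta5$ and $\tl\le\tk$:
$$\min\{G,D\}\ \ge\ \frac\kappa2\|u\|_2^2-\tau g^2(u)\ \ge\ R-\frac{G+\delta}5 .$$
Therefore $\frac54R\le\frac12G+\frac34D+\frac14(G+\delta)$, and the bracket in \eqref{eq:one} is at least $\frac14(G-\delta)$. This proves \eqref{eq:drift}.

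For (a), the event $\{t+1\le T_\delta\}$ is determined by the first $t$ draws, and $G(w^t)>\delta$ on it. Since $C_t\ge0$, \eqref{eq:drift} gives
$$\E\big(C_{t+1}\mathbf 1\{t+1\le T_\delta\}\big)\le(1-\eta\tl)\,\E\big(C_t\mathbf 1\{t\le T_\delta\}\big).$$
For (b) and (c), take expectations in \eqref{eq:drift} and iterate, using $\E\,G(w^k)\ge\delta$ and $G(w^k)\ge0$ respectively.
\end{proof}

\subsection{Proof of results for non-convex $F(w)$}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Inequality \eqref{eq:one} has already been proved for $\mu\ge0$. It remains to supply the cone inequality and to repeat Step~3. Write $\Lambda=\lambda L_d$.

\textbf{Step 1: the cone inequality.} We need two properties of the penalty, both noted by \citet{LW}. The function $\bar d$ is continuous and has right derivative $\Lambda$ at $0$. For $0<r<r'$, the monotonicity assumptions give
$$0\le\bar d(r')-\bar d(r)\le(r'-r)\,\bar d(r)/r\le\Lambda(r'-r),$$
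so $\bar d$ is $\Lambda$-Lipschitz. Also, convexity of $\bar d(r)+\frac\mu2r^2$ gives $\bar d(r)\ge\Lambda|r|-\frac\mu2r^2$.

Let $w\in\Omega$ and $z=w-w^*$. Using the first property on the support of $w^*$ and the second off it, we get
$$d_{\lambda,\mu}(w)-d_{\lambda,\mu}(w^*)\ge\Lambda\big(\|z\|_1-2\sqrt s\,\|z\|_2\big)-\frac\mu2\|z\|_2^2 .$$
By RSC, $\|z\|_1\le2\rho$ and $\kappa\ge\mu$,
$$f(w)-f(w^*)\ge\frac\kappa2\|z\|_2^2-\Big(\frac\Lambda4+2\tau\rho\Big)\|z\|_1\ge\frac\mu2\|z\|_2^2-\frac\Lambda2\|z\|_1 .$$
Adding the two bounds yields $\|z\|_1\le4\sqrt s\,\|z\|_2+2G(w)/\Lambda$. This is \eqref{eq:cone} with $g=\|\cdot\|_1$, $\Psi=\sqrt s$, $w^*_{\cA^\perp}=0$ and $\Lambda$ in place of $\lambda$. The rest of the proof of Lemma~\ref{lem:main} uses only \eqref{eq:cone} and $g(u)\le2\rho$. So, for $u=w-\hw$,
\begin{equation}\label{eq:ncmain}
\tau\|u\|_1^2\le32\tau s\|u\|_2^2+\frac{G(w)+\delta}{11}.
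\end{equation}

\textbf{Step 2: curvature.} The set $\Omega$ contains a neighborhood of $0$. Comparing RSC with smoothness along a coordinate axis gives $\bar L\ge\kappa-2\tau$, which is at least $2\mu$ because $\tk\ge\mu$ and $s\ge1$. Thus $\tilde L\le\frac32(\bar L+\tl)$, and we may take $\gamma=\frac38$ in \eqref{eq:one}.

Now let $w=w^t$, with $G,D,R$ as before. First-order optimality of $\hw$ for $F=(f-\frac\mu2\|\cdot\|_2^2)+\lambda d_\lambda$ gives $G\ge\Delta f(w,\hw)-\frac\mu2\|u\|_2^2$. By RSC, \eqref{eq:ncmain} and $\tl+\mu\le\tk$,
$$\min\{G,D\}\ \ge\ \frac{\kappa-\mu}2\|u\|_2^2-\tau\|u\|_1^2\ \ge\ R-\frac{G+\delta}{11}.$$
Therefore $\frac{11}8R\le\frac34G+\frac58D+\frac18(G+\delta)$, and the bracket in \eqref{eq:one} is at least $\frac18(G-\delta)$. Conclusions (a)--(c) follow as in Theorem~\ref{thm:convex}.
\end{proof}

\end{document}
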